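\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Near-Optimal Adaptive Course Sequences\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A student who fails a course has to replan, and an optimal recommendation policy may need exponentially many states. This paper shows that almost all of this adaptivity is unnecessary. We assume that the course load and the period of the calendar are bounded and that pass probabilities are bounded away from zero. First, we prove that for every prerequisite graph there is a fixed sequence of constant-size blocks of courses such that finishing the blocks in order is nearly as fast as the best adaptive policy. This holds with electives, seasonal availability and load-dependent failures, both for the expected time to graduation and for graduation by a deadline. Second, when courses are always offered, load affects all courses in the same proportion and electives are equally hard, we compute such a sequence in polynomial time. As a consequence, we obtain a polynomial-time approximation scheme for the expected makespan of preemptive exponential jobs with arbitrary precedence constraints on a fixed number of machines, for any fixed bound on the ratio of their rates.
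\end{abstract}

\section{Introduction}
The time needed to earn a degree depends on the order in which courses are taken. One failed prerequisite can hold up many later courses, and a heavier load makes failure more likely. Xu, Xing and van der Schaar \cite{xu} modeled this trade-off and gave a forward-search backward-induction algorithm that finds an optimal policy. They also showed that the number of states it visits can be exponential. It is therefore natural to ask whether a nearly optimal policy can be written down concisely, and whether it can be computed efficiently. There are three obstacles.
\begin{itemize}
\item \textbf{Adaptivity} A policy may reorder the whole remaining program after each examination. Even a short certificate that a good policy exists is not evident.
\item \textbf{Prerequisites} Without failures, the problem contains the scheduling of unit jobs on a fixed number of machines, which was solved only in 2026 \cite{openai,jansen}.
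\item \textbf{Randomness} Failures do not average out in a long program. In a series of small groups of courses, the student waits for the slowest course of every group. Replacing durations by their means can thus misjudge the total time by a constant factor.
\end{itemize}

We overcome these obstacles with \emph{block plans}. A block plan is a list of sets of courses, fixed before the student enrolls. The student finishes each set before starting the next and adapts only inside the current set. Let $N$ be the number of courses and $\OPT$ the least expected time to graduation. The contributions are as follows.
\begin{itemize}
\item For every $\delta>0$, some block plan whose block size does not depend on $N$ has expected time at most $\OPT+\delta N$ (Theorem~\ref{thm:structure}). It visits only $O(N)$ course states, and it is nearly optimal for all deadlines at once (Corollary~\ref{cor:deadline}).
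\item Under Assumption~\ref{as:hom} below, such a plan can be computed in polynomial time for every prerequisite graph (Theorem~\ref{thm:ptas}). This is a polynomial-time approximation scheme (PTAS) whenever a fixed fraction of the courses is needed to graduate. It gives a PTAS for a classical stochastic scheduling problem (Corollary~\ref{cor:exp}).
\item With seasonal availability, good plans still exist but are hard to find (Proposition~\ref{prop:hard}).
\end{itemize}

Section II discusses earlier work. Section III proves that block plans are nearly optimal, Section IV constructs them, and Section V concludes.

\section{Related Work}
Our model is that of \cite{xu}. Han et al. \cite{han} reduce a different stochastic sequencing problem on prerequisite graphs exactly to a deterministic one. Here the randomness matters because courses are taken in parallel.

In scheduling terms, courses are jobs with random durations. For identically distributed exponential jobs forming an in-forest, Chandy and Reynolds \cite{cr} found an optimal policy on two machines. Papadimitriou and Tsitsiklis \cite{pt} proved its asymptotic optimality on in-forests with more machines. For unreliable heterogeneous workers, there is an exact algorithm when the width of the graph and the number of workers are bounded \cite{mal}, and there are polylogarithmic approximations for forests \cite{lin,cru}. For general graphs on $m$ machines, we know of no earlier guarantee better than the factor $2-1/m$ of list scheduling \cite{graham}, even for $m=2$ and identically distributed exponential jobs.

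Block-adaptive policies are used for stochastic knapsack and related problems \cite{bgk,flx}. They adapt between a bounded number of blocks and not within them. Our plans have the opposite form.

For deterministic unit jobs, Levey and Rothvoss \cite{lr} and Li \cite{li} gave superpolynomial approximation schemes. We use their procedure for eliminating long chains, in Li's form with binary questions, but we apply it to the random run of a policy and count the information that it reveals. We combine it with Marton's coupling \cite{marton} and with a choice of scale like that in the regularity lemma for words \cite{app}. Exact polynomial algorithms for unit jobs were found by OpenAI \cite{openai} for three machines and by Jansen \cite{jansen} for any fixed number. Section IV-B adapts their method. The separator walk, the bounded list of up-sets and the invariants (N1)--(N3) come from these papers. We give a full proof because our slots have costs and may contain comparable elements.

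\section{Course Sequence Recommendation: Policy Structure}
There are $N$ courses, of which $M$ are mandatory and the rest elective. We write $n\prec n'$ if $n$ is a direct or indirect prerequisite of $n'$. No elective precedes a mandatory course. In quarter $t$ the set $\Gamma(t)$ is offered. The student takes a set $A\subseteq\Gamma(t)$ of at most $C$ unpassed courses whose prerequisites are passed. Each $n\in A$ is passed independently with probability $q_n(|A|)$, which is $1-\epsilon_n(|A|)$ in the notation of \cite{xu}. The student graduates in the first quarter $\tau$ by the end of which all mandatory courses and at least $E_0$ electives are passed. Let $\OPT$ be the minimum of $\E\tau$ over all adaptive policies.

\begin{assumption}\label{as:basic}
The numbers $C$, $L$ and $p>0$ are constants. The calendar $\Gamma$ has period $L$ and offers every course, and $q_n(1)\ge\dots\ge q_n(C)\ge p$ for all $n$.
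\end{assumption}

Put $\Lambda=L/p$. An eligible course taken alone is passed in expected time at most $\Lambda$. Hence
\[
(M+E_0)/C\le\OPT\le\Lambda N .
\]
If $M+E_0$ is at least a fixed fraction of $N$, an additive error $\delta N$ is therefore a relative error $O(\delta)$.

\textbf{Block Plans} For a set $B$ of courses, let $f(B)$ be the least expected time to pass all of $B$ from the worst starting quarter, taking only courses in $B$ and ignoring prerequisites outside $B$. This is a Markov decision problem with at most $L2^{|B|}$ states. One deterministic stationary policy is optimal from all states, and private randomness does not help.

A \emph{block plan} is a sequence of disjoint sets $B_1,B_2,\dots$ whose union suffices for graduation, such that every prerequisite of a course in $B_i$ lies in $B_1\cup\dots\cup B_i$. The student finishes the blocks in order, each by its optimal policy. The expected time is at most the \emph{cost} $\sum_i f(B_i)$.

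We turn a policy into a block plan in three phases. Fix $\gamma\in(0,1)$. The \emph{type} of a course $n$ consists of the quarters modulo $L$ in which it is offered and the numbers $\lfloor q_n(k)/\gamma\rfloor$ for $k\le C$. There are at most $\Theta=2^L\lceil1+1/\gamma\rceil^C$ types. Let the integer $j_0$ be sufficiently large in terms of $C,L,p,\gamma$, and let $N$ be sufficiently large in terms of these and $j_0$. In the three phases, $\pi$ is a policy and $T\le\Lambda N$ an integer with
\begin{equation}\label{eq:hyp}
\Pr\nolimits_\pi(\tau\le T)\ge e^{-\gamma^2N}.
\end{equation}
We may take $\pi$ to be deterministic.

\subsection{Conditioning Phase}
A \emph{run} is the sequence of outcomes of $\pi$ in quarters $1,\dots,T$. Let $T'$ be the power of two in $[\Lambda N,2\Lambda N)$. In a run, let $t(n)$ be the quarter in which $n$ is passed, and put $t(n)=2T'$ if it is not passed. Then $n\prec n'$ implies $t(n)\le t(n')$. A dyadic interval of \emph{level} $j$ is an interval $(i2^j,(i+1)2^j]\subseteq(0,2T']$.

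\begin{lemma}\label{lem:cond}
There are a level $j_1\in[j_0,4^{1/\gamma}j_0]$, whose intervals we call windows, and a set $\Omega$ of runs with $\tau\le T$ and $\Pr(\Omega)\ge e^{-2\gamma^2N}$, with the following property. Each course $n$ can be labeled by a dyadic interval $I(n)$ of level at least $j_1$, with midpoint $m(n)$, so that:
\begin{enumerate}
\item[(a)] $t(n)\in I(n)$ in every run of $\Omega$, and $n\prec n'$ implies $m(n)\le m(n')$.
\item[(b)] The courses sharing a label of level $j>j_1$ contain no chain of $2j^2$ courses.
\item[(c)] At most $\gamma N$ courses have a label of level in $(j_1,4j_1]$.
\item[(d)] The number of courses of each type passed in each window is the same in all runs of $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Place all courses at $(0,2T']$ and process the intervals of level $j>j_0$ from the top down. While the courses at such an interval contain a chain of $2j^2$ courses, choose one by a fixed rule. Ask whether its $j^2$-th course $n$ has $t(n)$ in the left half. If so, move $n$ and its predecessors at this interval to the left half. Otherwise move $n$ and its successors at this interval to the right half.

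A question at level $j$ moves at least $j^2$ courses. So at most $N\sum_{j>j_0}j^{-2}\le N/j_0$ questions are asked, and there are at most $2^{N/j_0}$ sequences of answers. Keep the sequence that is most likely given $\tau\le T$. It determines where each course stops.

Among the disjoint ranges $(4^ij_0,4^{i+1}j_0]$ with $0\le i<\lceil1/\gamma\rceil$, choose a range $(j_1,4j_1]$ of levels at which at most $\gamma N$ courses stop. Label a course by the window it reaches, if it reaches one, and otherwise by the interval where it stops. This gives (b), (c) and the first part of (a). Suppose that $n\prec n'$ both reach an interval. If $n'$ is moved left then so is $n$, and if $n$ is moved right then so is $n'$. This gives $m(n)\le m(n')$.

Finally, put $\ell=2^{j_1}$. The counts in (d) have at most $(C\ell+1)^{\Theta T'/\ell}$ joint values, and we keep the most likely one. For large $j_0$, the two restrictions reduce the probability in \eqref{eq:hyp} by a factor of at most $e^{\gamma^2N}$.
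\end{proof}

We keep the notation $\ell=2^{j_1}$ and consider only windows $J\subseteq(0,T']$ from now on. The \emph{core} $K_J$ is the set of courses labeled $J$. In every run of $\Omega$, the courses passed during $J$ are those of $K_J$ and a fixed number $u_{J,\theta}$ of others of each type $\theta$. Which other courses are passed may vary from run to run.

\subsection{Rearrangement Phase}
We now choose the other courses of each window once and for all, in such a way that they can be taken in any order.

\begin{lemma}\label{lem:move}
There is a block plan consisting of at most $2\gamma N$ single courses and one possibly empty block $K_J\cup R_J$ for each window $J$. Here $R_J$ has at most $u_{J,\theta}$ courses of type $\theta$, and each course of $R_J$ is incomparable with all other courses of its block.
\end{lemma}
\begin{proof}
Fix one run of $\Omega$ and consider only the courses passed in it. Set aside those in Lemma~\ref{lem:cond}(c), and call the remaining courses outside the cores \emph{fillers}. For $h=4j_1,8j_1,16j_1,\dots$, \emph{band} $h$ consists of the fillers whose label has level in $(h,2h]$. We ignore empty bands. The \emph{home} of a filler $n$ in band $h$ is the interval of level $h$ containing $t(n)$. The home of a core course is its window.

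For a filler $n$, the point $m(n)$ is a multiple of $2^h$. We call $n$ \emph{early} if $m(n)$ is at or beyond the right end of its home. Otherwise $m(n)$ is at or before the left end, and $n$ is \emph{late}. For early $n$, let $r(n)$ be the largest size of a chain of early fillers with this home that ends at $n$. For late $n$, let $-r(n)$ be the largest size of a chain of late fillers with this home that starts at $n$. The fillers with one home have at most $h$ different labels, so Lemma~\ref{lem:cond}(b) gives $1\le|r(n)|\le8h^3$. The \emph{class} of $n$ is the pair formed by its type and $r(n)$.

\emph{Step 1: a scale for each band.} Fix $h$. A dyadic interval $X\subseteq(0,T']$ has $C|X|$ seats. Let each filler of band $h$ occupy one seat in quarter $t(n)$, and let all other seats be blank. Let $\nu_X$ be the distribution of the class, or blank, of a random seat in $X$. Let $\mathsf H_i$ be the average entropy of $\nu_X$ over the intervals of level $i$. Then $0\le\mathsf H_i\le\ln(16h^3\Theta+1)$. With $\Delta=\lfloor\sqrt h\rfloor$, the difference $\mathsf H_{i+\Delta}-\mathsf H_i$ is the average of $\mathrm{KL}(\nu_X\|\nu_{X'})$, where $X$ has level $i$ and $X'\supseteq X$ has level $i+\Delta$.

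The range $[h/2,3h/4]$ holds at least $\lfloor\sqrt h/4\rfloor$ consecutive steps of length $\Delta$. Take the step from $i$ to $i+\Delta$ with the least difference. Call the intervals of level $i$ \emph{cells} and those of level $i+\Delta$ \emph{rows}. Since $h\ge4j_0$ is large, Pinsker's and Jensen's inequalities show that the average of $\|\nu_X-\nu_{X'}\|_1$ is at most $h^{-1/5}$. Thus, if $x(X,\kappa)$ counts the fillers of class $\kappa$ in cell $X$ and $\bar x(X,\kappa)$ is its average over the row of $X$, then
\begin{equation}\label{eq:flat}
\sum_{X,\kappa}|x(X,\kappa)-\bar x(X,\kappa)|\le CT'h^{-1/5}.
\end{equation}

\emph{Step 2: moving the fillers.} Send each filler $n$ of band $h$ by $2r(n)$ cells to the right, so that late fillers go left. Set it aside if it leaves its row. This affects at most $32h^32^{-\Delta}CT'\le CT'h^{-1/5}$ fillers. In each cell, give the arriving fillers distinct seats that originally held band-$h$ fillers of the same type, and set aside the surplus.

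For each class, the arrivals in a cell come from one cell of the same row. They exceed the original number of that class by at most the excess of the source cell over $\bar x$ plus the deficit of the target cell below $\bar x$. So \eqref{eq:flat} bounds the total surplus. Over all bands, at most $2CT'\sum_hh^{-1/5}\le\gamma N$ fillers are set aside, since $j_0$ is large. Let $R_J$ be the set of fillers now seated in $J$. It has at most $u_{J,\theta}$ courses of type $\theta$.

\emph{Step 3: prerequisites.} Every retained course is still in its home, and homes and cells are unions of windows. Let $n\prec n'$ be retained and not in the same core. We claim that $n$ is now in an earlier window than $n'$. This is clear if their homes are disjoint.

If the homes are equal, both are fillers of one band. Since $m(n)\le m(n')$, it cannot be that $n$ is early and $n'$ late. Hence $r(n)<r(n')$, and $n$ lands in an earlier cell.

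Suppose that the home of $n'$ lies strictly inside that of $n$, and let $h$ be the band of $n$. The label of $n'$ has level at most $h$, so $m(n')$ is interior to the home of $n$. Hence $n$ is late and moves left by more than $2^{h/2}$ quarters. The course $n'$ stays fixed or moves within a row of a band $h'\le h/2$, so it moves by at most $2^{3h/8}$. The claim follows from $2^{h/2}-2^{3h/8}\ge2^{h/4}\ge\ell$. The opposite inclusion is symmetric.

It remains to insert the courses set aside. Such a course $n$ cannot have both a predecessor and a successor in one core $K_J$. Otherwise $m(n)$ would be the midpoint of $J$, whereas it is a multiple of $\ell$. By the claim, its retained predecessors are therefore in earlier blocks than its retained successors. Insert $n$ as a single block after the last block $K_J\cup R_J$ containing one of its predecessors, or at the start if there is none. Order the courses inserted at one place topologically.
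\end{proof}

\subsection{Simulation Phase}
\begin{lemma}\label{lem:sim}
$\sum_Jf(K_J\cup R_J)\le T+3C\Lambda^2\gamma N$.
\end{lemma}
\begin{proof}
Let $Q$ be the law of a run conditioned on $\Omega$. Given the history before quarter $t$, let $d_t$ be the total variation distance between the law of the next outcome under $Q$ and its true law. The relative entropy of $Q$ with respect to the true law is $\ln(1/\Pr(\Omega))\le2\gamma^2N$. The chain rule and Pinsker's inequality give $\sum_t\E_Qd_t^2\le\gamma^2N$, and so
\begin{equation}\label{eq:tv}
\sum_{t\le T}\E_Qd_t\le\gamma\sqrt{TN}\le\gamma\Lambda N.
\end{equation}

To finish $K_J\cup R_J$, the student follows a virtual run with law $Q$ through the quarters $t\le T$ of $J$. She samples the earlier history privately and waits fewer than $L$ quarters to align the calendar.

Suppose that $\pi$ takes the set $A$ in virtual quarter $t$. A course in $A\cap K_J$ that she has not really passed is its own \emph{partner}. A course in $A\setminus K_J$ gets an unpassed partner of its type in $R_J$, provided that at least $C$ such courses remain. Partners are chosen distinct, and she takes exactly the partners.

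Her load is at most $|A|$, so the partner of $n$ is passed with probability at least $q_n(|A|)-\gamma$. Couple her outcomes with the true law of the outcome of $A$, course by course, and couple that law optimally with the law under $Q$. She draws the virtual outcome from this joint law, conditioned on her real outcomes. The expected number of courses that are passed virtually while their partners are failed is at most $C(\gamma+d_t)$.

She now pauses the virtual run and retakes each such partner alone, once every $L$ quarters, until it is passed. Each repair takes expected time at most $\Lambda$ and preserves the alignment. Thus every virtually passed core course is really passed. Since the courses of $R_J$ are isolated in the block, all her choices are feasible.

At the end of the window, $K_J$ is passed. Fewer than $C$ courses of any type $\theta$ remain in $R_J$. Otherwise each of the $u_{J,\theta}$ virtual passes of that type outside $K_J$ would have removed a different course from $R_J$, leaving none. She takes the remaining courses one at a time. Summed over all windows, the expected time is at most
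\[
T+\frac{T'}{\ell}(L+C\Theta\Lambda)+C\Lambda\sum_{t\le T}(\gamma+\E_Qd_t).
\]
The second term is at most $\gamma N$ for large $j_0$. The third is at most $2C\Lambda^2\gamma N$ by \eqref{eq:tv}.
\end{proof}

\subsection{Time-to-Graduation and On-Time Graduation}
\begin{theorem}\label{thm:structure}
Under Assumption~\ref{as:basic}, for every $\delta\in(0,1)$ there are $b$, $N_0$ and $c>0$, depending only on $C,L,p,\delta$, such that for every curriculum with $N\ge N_0$:
\begin{enumerate}
\item[(a)] Some block plan with blocks of at most $b$ courses has cost at most $\OPT+\delta N$.
\item[(b)] Every policy satisfies $\Pr(\tau\le\OPT-\delta N)\le e^{-cN}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\gamma=\delta/(6C\Lambda^2)$. Whenever \eqref{eq:hyp} holds, Lemmas~\ref{lem:move} and~\ref{lem:sim} give a plan of cost at most $T+5\delta N/6$. Its blocks have at most $C\ell\le b:=C2^{4^{1/\gamma}j_0}$ courses. For $T>\Lambda N$, a plan of single courses gives the same bound.

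By Markov's inequality, an optimal policy graduates by $T=\lfloor\OPT+\gamma\Lambda N\rfloor$ with probability at least $\gamma/(1+\gamma)$. This exceeds $e^{-\gamma^2N}$ for large $N$, which proves (a). If (b) failed with $c=\gamma^2$, we would obtain a plan of cost less than $\OPT$, which is impossible.
\end{proof}

\begin{corollary}\label{cor:deadline}
Consider a plan of cost at most $\OPT+\delta N$ with blocks of at most $b'$ courses, where $N\ge N_0$. There is $c'>0$, depending only on $C,L,p,\delta,b'$, such that for all deadlines $T$ and all policies $\pi$,
\[
\Pr\nolimits_{\rm plan}(\tau\le T+3\delta N)\ge\Pr\nolimits_\pi(\tau\le T)-e^{-c'N}.
\]
\end{corollary}
\begin{proof}
From every state of a block, the expected remaining time in that block is at most $\Lambda b'$. Each further $\lceil2\Lambda b'\rceil$ quarters therefore finish it with probability at least $1/2$. Given the past, the duration $\tau_i$ of block $i$ thus has mean at most $f(B_i)$ and a uniformly exponential tail. The conditional expectation of $e^{\lambda(\tau_i-f(B_i))}$ is then at most $e^{O(\lambda^2)}$ for small $\lambda>0$. There are at most $N$ nonempty blocks, so the Chernoff bound gives $\Pr_{\rm plan}(\tau>\OPT+2\delta N)\le e^{-c'N}$ for some $c'\in(0,c]$. This settles $T\ge\OPT-\delta N$, and Theorem~\ref{thm:structure}(b) settles smaller $T$.
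\end{proof}

\textbf{Remark}: The lower bound $p$ cannot be dropped from Theorem~\ref{thm:structure}. Take $C=2$, a chain of $N-1$ courses that are never failed, and one unrelated course with pass probability $1/N$, all mandatory and always offered. Then $\OPT=(1+1/e+o(1))N$, while a plan with blocks of size $b$ needs expected time at least $2N-b$.

\section{Policy Construction in Polynomial Time}
\subsection{Problem Formulation}
Theorem~\ref{thm:structure} leaves exponentially many plans to choose from. We can search them efficiently under the following assumption. All probabilities are given as rational numbers.

\begin{assumption}\label{as:hom}
Every course is offered in every quarter. The pass probabilities have the form $q_n(k)=q_ng(k)$ with $g(1)=1$, and all electives have the same $q_n$.
\end{assumption}

We reduce the search to a deterministic problem. Let $\mathcal P$ be a partial order on $sr$ elements. A \emph{layout} is a map $\sigma:\mathcal P\to\{1,\dots,r\}$ with $\sigma(x)\le\sigma(y)$ whenever $x\prec y$, whose \emph{slots} $\beta_i=\sigma^{-1}(i)$ have $s$ elements each. Its cost is $\sum_iF_i(\beta_i)$, for given functions $F_i$ with values in $\mathbb Q\cup\{\infty\}$.

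A pair $(x,y)$ with $\sigma(x)<\sigma(y)$ is \emph{free} if $x$ has no successor in slots up to $\sigma(y)$ and $y$ has no predecessor in slots from $\sigma(x)$ on. Exchanging a free pair gives a layout in which $x$ and $y$ are incomparable with the other elements of their new slots.

\subsection{Optimal Layouts}
\begin{proposition}\label{prop:layout}
Fix $s$. Suppose that the $F_i$ are computable in polynomial time, that some layout has finite cost, and that exchanging a free pair never raises the cost. Then an optimal layout can be found in polynomial time.
\end{proposition}
\begin{proof}
\emph{Step 1: the algorithm.} Fix a linear extension of $\mathcal P$, called rank. The \emph{atoms} are its suffixes, the sets of at most $s$ elements, and the upward and downward closures of those sets. Let $\mathcal F$ consist of the sets given by Boolean formulas with at most $250s$ occurrences of atoms. It can be listed in time $|\mathcal P|^{O(s^2)}$.

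For nonempty $W\in\mathcal F$ with $s$ dividing $|W|$, we compute a value $V(W,a)$ for placing $W$ directly after slot $a$. If $|W|=s$, it is $F_{a+1}(W)$. Otherwise it is the minimum of
\[
V(W_1,a)+V(W_2,a+|W_1|/s)
\]
over the partitions of $W$ into two such sets in which no element of $W_2$ precedes an element of $W_1$. A finite value $V(\mathcal P,0)$ is the cost of a layout, which we recover by backtracking.

An interval $(a,c)$ of an optimal layout has \emph{contents} $W=\{a<\sigma<c\}$. Call it \emph{solved} if $W$ is empty, or if $W\in\mathcal F$ and $V(W,a)\le\sum_{a<i<c}F_i(\beta_i)$. This property is the same for all optimal layouts that agree outside $W$. We must show that $(0,r+1)$ is solved. The setting is symmetric under reversing the order, the rank and the slots together.

\emph{Step 2: two kinds of intervals.} Let $D_i$ and $P_i$ be the upward and downward closures of $\beta_i$. Put $D_i^+=D_i\setminus\beta_i$ and $P_i^-=P_i\setminus\beta_i$.

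An interval $(a,c)$ is \emph{fresh} if $W$ has a formula with at most $200s$ atoms, and $W=G\cap\{\sigma>a\}$ or $W=G\cap\{\sigma<c\}$ for a set $G$ with at most six atoms. The interval $(0,r+1)$ is fresh. When treating a fresh interval we may assume the first alternative, by symmetry. Removing its first slot leaves a \emph{frame} $(a_0,c_0)$ with contents
\begin{equation}\label{eq:frame}
Z=G\cap\{\sigma>a_0\}.
\end{equation}

A \emph{node} of this frame is a subinterval $(a,c)$, in an optimal layout unchanged outside $Z$, together with a list $H_1,\dots,H_h$ of at most $s$ up-sets of $Z$. The entries are disjoint on the contents $W$ of the node. Each entry is the intersection of $Z$, a rank suffix and a set with at most three atoms. Put $H=\bigcup_iH_i$. For $y\in W\cap H_j$, put
\[
H[y]=\{x\in H_j:\operatorname{rank}x\ge\operatorname{rank}y\}\cup\bigcup_{i>j}H_i .
\]
The \emph{root} is the frame itself with the list $(Z)$. We require the following properties, which the root has.
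\begin{enumerate}
\item[(N1)] $W\setminus H\subseteq D_a$. Except at the root, $W\cap H\subseteq P_c$.
\item[(N2)] $H\cap\{\sigma\le a\}\subseteq P_a$.
\item[(N3)] No optimal layout agreeing with $\sigma$ outside $W$ has a free pair $(x,y)$ with $y\in W\cap H$ and $x\in\beta_a\cap H[y]$.
\item[(N4)] $W$ has a formula with at most $30s$ leaves, each an atom or $Z$.
\end{enumerate}

We show by induction on length that all fresh intervals and all nodes are solved, treating the fresh intervals of each length first. A nonempty fresh interval splits into one slot and a shorter root, so it is solved. Now consider a node.

\emph{Step 3: a walk through the node.} At the root, put $Y=\emptyset$ and $R=Z$. Elsewhere, put $Y=(Z\cap D_a^+)\setminus P_c$ and $R=P_c^-$. By (N1), $Y$ is an up-set of $Z$ that misses $W\cap H$, and
\begin{equation}\label{eq:R}
W\setminus Y\subseteq R\subseteq\{\sigma<c\}.
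\end{equation}
Give $W$ a priority order. First comes $W\setminus(H\cup Y)$, and then the parts in $H_1,\dots,H_h,Y$, each ordered by rank. This order extends $\prec$.

Among the optimal layouts agreeing with $\sigma$ outside $W$, pass to one that lexicographically minimizes the sums of priority indices in slots $a+1,\dots,c-1$. Properties (N1)--(N4) persist, and we gain the following.
\begin{enumerate}
\item[($*$)] No free pair $(x,y)$ in $W$ has $y$ ahead of $x$ in priority. This remains true after any optimal rearrangement of the part of $W$ strictly after the slot of $x$.
\end{enumerate}
Indeed, the exchange would keep the layout optimal, keep the earlier slots, and lower the sum in the slot of $x$.

A position $u\in[a,c)$ is \emph{clean} for $X\subseteq Z$ if $X\cap\{\sigma\le u\}\subseteq P_u$. It \emph{separates} $X$ if in addition $(W\setminus X)\cap\{\sigma\ge u\}\subseteq D_u$. Let $y(u)$ be the first element, in priority order, of $(W\cap\{\sigma>u\})\setminus D_u$. It has no predecessor in slots from $u$ on, because such a predecessor would lie in $D_u$.

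Start at $u=a$, which separates $X=H\cup Y$ by (N1) and (N2). If $y(u)$ does not exist or lies in $Y$, then $u$ separates $Y$ and we stop. Otherwise $y=y(u)$ lies in $X\setminus Y$. Replace $X$ by its subset $H[y]\cup Y$. Now $X\cap W$ consists of $y$ and everything behind it in priority, so $u$ still separates $X$.

We claim that $\sigma(y)$ is clean for $X$. Let $x\in X$ with $\sigma(x)\le\sigma(y)$. Since $u$ is clean, some $x'\succeq x$ has $u\le\sigma(x')\le\sigma(y)$. Take a maximal such $x'$. It lies in $X$. If $\sigma(x')<\sigma(y)$, then $(x',y)$ is free. This contradicts (N3) if $\sigma(x')=a$, and ($*$) otherwise. Hence $x\in P_{\sigma(y)}$, as claimed.

If $u'=\sigma(y)$ does not separate $X$, then $y(u')$ exists and is ahead of all of $X\cap W$. The same argument, using ($*$), shows that $\sigma(y(u'))$ is clean for $X$. Continuing, we reach a position after $u$ that separates the same set $X$. We repeat the procedure from there. The result is a sequence $a=u_0<\dots<u_k=v<c$ in which each two consecutive positions separate a common set $X=H[y]\cup Y$, and $v$ separates $Y$.

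\emph{Step 4: the inner gaps are nodes.} Let $a'<c'$ be consecutive positions with common set $X$. By separation and \eqref{eq:R}, the contents of $(a',c')$ are
\[
W'=\bigl((X\cap P_{c'}^-)\setminus P_{a'}\bigr)\cup\bigl((R\cap D_{a'}^+)\setminus(X\cup D_{c'})\bigr).
\]
This formula has at most $10(s+1)+8\le30s$ leaves, which gives (N4).

Form the new list from the entries of $H[y]$, the first one truncated by rank, followed by $Y$. Delete the entries that miss $W'$. Since $c'$ is clean for $X$, each remaining entry meets $\beta_{c'}\subseteq W$. The entries are disjoint on $W$, so at most $s$ remain. Separation gives (N1) and (N2). If $a'=a$, then (N3) is inherited, because $Y$ misses $\beta_a$. If $a'>a$, then (N3) follows from ($*$), because the new list is in priority order. So $(a',c')$ is a shorter node and is solved.

\emph{Step 5: the last gap is fresh.} Put $G'=D_v^+$ at the root, and elsewhere put
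\[
G'=D_v^+\cup\bigl(D_a^+\setminus(P_c\cup P_v)\bigr).
\]
This uses at most six atoms. Since $v$ separates $Y$, the contents of $(v,c)$ are $G'\cap\{\sigma<c\}=G'\cap W$. As $G'\subseteq\{\sigma>a_0\}$, equation \eqref{eq:frame} lets us replace $Z$ by $G$ in the formula (N4) without changing $G'\cap W$. This gives at most $180s+6\le200s$ atoms. So $(v,c)$ is fresh and is solved.

Finally, if $u$ separates $X$, the part of $W$ after $u$ is $W\cap(D_u^+\cup(X\setminus P_u))$. With or without $\beta_u$, it has at most $45s$ leaves. For a subset of $Z$, we can replace each leaf $Z$ by $\mathcal P$ and intersect once with $Z$, which has at most $200s+1$ atoms. So $W$ and these parts of it are in $\mathcal F$. The recurrence can therefore split off the gaps and the slots $u_1,\dots,u_k$ from left to right, and the node is solved.
\end{proof}

\subsection{From Courses to Layouts}
Exchanging an easy course for a hard one changes $f$, so Proposition~\ref{prop:layout} does not apply directly. We will cut the courses into equal pieces of work.

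Say that a course taken at load $k$ receives \emph{effort} $g(k)$, and give course $n$ the \emph{weight} $1/q_n$. Let $\mu(B)$ be the total weight of a set $B$. We allow the student to \emph{declare} a load $k\in\{1,\dots,C\}$ and take at most $k$ courses, each then passed with probability $q_ng(k)$. This does not lower $f$. A real student can imitate it by disregarding some passes and simulating later attempts at those courses privately. Such simulation also shows that deleting courses never raises $f$.

\begin{lemma}\label{lem:effort}
Run any policy on $B$ until a stopping time, and let $\xi$ be the weight passed minus the effort spent. Then $\E|\xi|\le\sqrt{|B|}/p$.
\end{lemma}
\begin{proof}
An attempt at $n$ contributes a martingale difference of variance at most $g(k)/q_n$. The expected total effort spent on $n$ is at most $1/q_n$, since $q_n$ times this expectation is the probability of passing $n$. Hence $\E\xi^2\le\sum_{n\in B}q_n^{-2}\le|B|/p^2$.
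\end{proof}

Let a quarter with declared load $k$ earn \emph{credit} $kg(k)$, whether or not all $k$ seats are used. Let $\phi(K,z)$ be the least expected time to pass all of $K$ and to earn credit at least $z$. By simulation, $\phi(K,z)$ is nondecreasing in $K$. Each quarter earns at least $p$. So for bounded $|K|$ and $z$, this is a Markov decision problem of bounded size, which linear programming solves exactly.

\begin{theorem}\label{thm:ptas}
Under Assumptions~\ref{as:basic} and~\ref{as:hom}, for every fixed $\delta>0$, a deterministic polynomial-time algorithm computes a policy with $\E\tau\le\OPT+\delta N$. For large $N$, the policy is a block plan with blocks of bounded size and cost at most $\OPT+\delta N$.
\end{theorem}
\begin{proof}
Instances of bounded size are solved exactly, so let $N$ be large. Let $\gamma\in(0,1)$ be rational, and let $b$ be the block size in Theorem~\ref{thm:structure} for error $\gamma N$. Put $w^*=\lceil1/(\gamma p)\rceil$. Choose an integer $s\ge bw^*$ with
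\begin{equation}\label{eq:s}
w^*(b+C+\sqrt s)/(ps)\le\gamma .
\end{equation}

\emph{Step 1: the layout problem.} Replace each course $n$ by $w_n=\lceil1/(\gamma q_n)\rceil\le w^*$ mutually incomparable \emph{pieces}. If $n\prec n'$, every piece of $n$ precedes every piece of $n'$. Add fewer than $s$ isolated dummy pieces to make the total equal to $sr$ for an integer $r$. Let $n_0$ be the number of pieces of all mandatory courses and any $E_0$ electives, and put $r_0=\lceil n_0/s\rceil\le Nw^*/s+1$.

Let each course independently choose one of its pieces uniformly as its representative. For a set $\beta$ of $s$ pieces, let $B(\beta)$ be the random set of courses represented in $\beta$. Let $K(\beta)\subseteq B(\beta)$ contain those whose representative is comparable with another piece of $\beta$. Define
\[
F(\beta)=\E\,\phi(K(\beta),\gamma s).
\]
This is computable in polynomial time. Replacing a piece of $\beta$ by one that is incomparable with the rest can only shrink $K(\beta)$, so it does not raise $F$.

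To handle electives, add a chain $z_1\prec\dots\prec z_r$, let all mandatory pieces precede $z_{r_0}$, and use slots of size $s+1$. Slot $i$ has infinite cost unless it consists of $z_i$ and a set $\beta_i$ of pieces. In that case it costs $F(\beta_i)$ if $i\le r_0$ and zero otherwise. In a layout of finite cost, no $z_i$ belongs to a free pair. Hence exchanging a free pair never raises the cost.

\emph{Step 2: a cheap layout exists.} Take the plan of Theorem~\ref{thm:structure}, and delete maximal electives until exactly $E_0$ remain. List the pieces topologically, with those of the plan first and in the order of its blocks. Cut the list into sets of $s$ pieces, which define the slots.

Let $\beta$ be one of the first $r_0-1$ sets. Let $\bar B$ be the union of the blocks that have a piece in $\beta$. Then $K(\beta)\subseteq\bar B$, $|\bar B|\le3s$ and $\gamma s\le\mu(\bar B)+\gamma|\bar B|$. Finish these blocks in order, and then earn any missing credit at load one. By Lemma~\ref{lem:effort},
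\[
F(\beta)\le\sum_{B_i\subseteq\bar B}f(B_i)+\gamma|\bar B|+\sqrt{3s}/p+1 .
\]
Each block meets at most two sets. Each cut splits at most one block, whose cost is at most $b/p$. Slot $r_0$ has bounded cost. By \eqref{eq:s}, the layout therefore costs at most $\OPT+O(\gamma N)$, with an absolute implied constant. Proposition~\ref{prop:layout} finds a layout that is at least as cheap.

\emph{Step 3: rounding.} For the layout found, take the blocks $B(\beta_1),\dots,B(\beta_{r_0})$. They contain all mandatory courses, and the prerequisites of each chosen course lie in the same or an earlier block.

Fix the representatives, and write $B=B(\beta_i)$ and $K=K(\beta_i)$. The courses of $B\setminus K$ are isolated in $B$. Run the optimal policy for $\phi(K,\gamma s)$, filling unused seats with unpassed courses of $B\setminus K$ as far as possible. Then take the remaining courses one at a time, in expected time equal to their weight.

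If fewer than $C$ courses remain, this weight is at most $C/p$. Otherwise every seat was filled, so effort at least $\gamma s$ was spent on $B$. The remaining weight is then at most $(\mu(B)-\gamma s)^++|\xi|$. Over the choice of representatives, $\mu(B)$ has mean at most $\gamma s$ and variance at most $s/p^2$. With Lemma~\ref{lem:effort} we get
\[
\E f(B(\beta_i))\le F(\beta_i)+(C+2\sqrt s)/p .
\]

All electives have equally many pieces, and the first $r_0$ slots hold at least $n_0-s$ pieces that are not dummies. The number of chosen electives thus has mean at least $E_0-s$ and variance at most $N$. Append eligible electives as single blocks until there are at least $E_0$. This adds expected cost at most $(s+\sqrt N)/p$. By \eqref{eq:s}, the expected cost of the plan is at most $\OPT+O(\gamma N)$.

Each term $f(B(\beta_i))$ depends on at most $s$ representatives, and the number of chosen electives is a sum of independent indicators. The conditional expectation of the cost is therefore computable in polynomial time, and we can fix the representatives one by one without raising it. Taking $\gamma$ small enough in terms of $\delta$ completes the proof.
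\end{proof}

By Corollary~\ref{cor:deadline}, the computed plan also serves the objective of on-time graduation. Theorem~\ref{thm:ptas} further covers the preemptive form of the scheduling problem of \cite{cr}, with no restriction on the graph.

\begin{corollary}\label{cor:exp}
Fix $m$ and $\rho$. There is a PTAS for minimizing the expected makespan over all preemptive adaptive policies on $m$ identical machines, for jobs with arbitrary precedence constraints and independent exponential durations with rates $\lambda_n\in[1,\rho]$.
\end{corollary}
\begin{proof}
The optimum $v$ is at least $N/(m\rho)$. Allow decisions only at multiples of a constant $\gamma$. This is our model with $C=m$, $g\equiv1$, no electives and $q_n=1-e^{-\gamma\lambda_n}$. Lowering the rates by factors of at most $1+\gamma$ makes the $q_n$ rational and raises $v$ by at most that factor. A policy for the lower rates can be imitated at the true rates.

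Apply an optimal stationary continuous-time policy at each decision time. After a completion, we lose at most $\gamma$ until the next decision, and further completions in that time cannot raise the optimal remaining time. By induction on the number of unfinished jobs, the total loss is at most $\gamma N$. Theorem~\ref{thm:ptas} with $\delta=1$ now gives expected makespan at most $(1+\gamma)v+2\gamma N\le(1+\gamma+2m\rho\gamma)v$.
\end{proof}

\subsection{Implications on Curriculum Planning}
If $C$ is part of the input, there is no PTAS unless $\mathrm P=\mathrm{NP}$, even without failures \cite{lrk}. Offering courses only once a year has a similar effect.

We use the following form of Khot's quasi-random PCP theorem \cite{khot}. For every $\zeta>0$ there are $d$ and $1>\alpha>\alpha'>0$ with the following property. Consider hypergraphs with edges of size at most $d$. Unless SAT has a randomized algorithm with running time $2^{O(n^\zeta)}$, no polynomial-time algorithm distinguishes those in which some half of the vertices contains at least a fraction $\alpha$ of the edges from those in which every half contains at most a fraction $\alpha'$.

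\begin{proposition}\label{prop:hard}
Let $C=1$ and $L=2$, with no failures and no electives. There is no PTAS for $\OPT$ unless $\mathrm{NP}\subseteq\bigcap_{\zeta>0}\mathrm{BPTIME}(2^{n^\zeta})$.
\end{proposition}
\begin{proof}
Take a hypergraph with $v$ vertices and $e$ edges, and put $S=ve$. Each vertex gives $e$ courses offered in odd quarters. Each edge gives $v$ courses offered in even quarters, which require all courses of its vertices. Add one chain with four consecutive segments of $S/2$ even, $\alpha S$ odd, $S/2$ even and $(1-\alpha)S$ odd courses. We omit rounding and other additive constants, and call two quarters a year.

In the first case, $2S$ years suffice. Alongside the four segments, take in turn the good half of the vertices, a fraction $\alpha$ of the edges lying inside it, the other vertices, and the other edges.

Conversely, suppose that $(2+\eta)S$ years suffice. Then at most $\eta S$ even quarters are idle. The chain forces the second segment to end between years $(1/2+\alpha)S$ and $(1/2+\alpha+\eta)S$. By then, at most $(1/2+\eta)S$ vertex courses and at least $(\alpha-\eta)S$ edge courses are passed. So some set of $(1/2+\eta)v$ vertices contains at least a fraction $\alpha-\eta$ of the edges. A random subset of $v/2$ of these vertices contains an expected fraction at least $(\alpha-\eta)(1-2d\eta)$. This exceeds $\alpha'$ for a small constant $\eta$, so a PTAS would distinguish the two cases.
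\end{proof}

\section{Conclusion}
We showed that a nearly optimal course sequence needs to react to failures only locally. For every prerequisite graph, a fixed list of bounded blocks nearly matches the best adaptive policy. When courses are always offered, load acts uniformly and electives are equally hard, the list can be computed in polynomial time. The results are asymptotic: our block size is doubly exponential in $1/\delta$, and the algorithm is not practical. It remains open how small the blocks can be, and whether a PTAS exists when the pass probabilities differ by unbounded factors.

\end{document}
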